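\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\textbf{Proj}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ttheta}{{\boldsymbol\theta}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bmo}{{\bf m}}
\newcommand{\be}{{\bf e}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bz}{{\bf z}}
\newcommand{\br}{{\bf r}}
\newcommand{\by}{{\bf y}}
\newcommand{\om}{\bar{\omega}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Finite-Time Analysis of\\ Adaptive Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
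\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Sun, Shen, Chen and Li for AdaTD(0), a projected temporal difference (TD) method with momentum and adaptive stepsizes that runs on a single Markov trajectory. In conditional expectation, the momentum vector differs from the stationary TD direction by the increment of one explicit corrector. Telescoping this increment and applying the usual projection inequality proves the theorem. The mean squared error, averaged over $K$ iterations, is $O(\sqrt{\ln K/K})$, which improves the original $O(\ln^3K/\sqrt{K})$. The original inequality follows with its printed constants for all large $K$, and for every $K$ when the stabilizing parameter is small. A two-state example shows that those constants are not valid without some restriction. The same argument covers the accelerated regime and AdaTD($\lambda$).
\end{abstract}

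\begin{IEEEkeywords}
Temporal Difference, Adaptive Step Size, Momentum, Poisson Equation, Finite-Time Convergence
\end{IEEEkeywords}

\section{Introduction}
Policy evaluation is the task, in reinforcement learning, of estimating the discounted reward that a fixed policy collects from each state. Temporal difference (TD) learning \cite{sutton} does this from one trajectory, and linear function approximation makes it feasible on large state spaces. Since the stepsize is hard to tune, it is often computed from the observed updates.

Sun, Shen, Chen and Li \cite{sun} proposed such a method, AdaTD(0), and stated a finite-time error bound for it. Its analysis faces three dependencies: the samples are Markovian, the momentum contains old semi-gradients, and the stepsize is correlated with both. This paper shows that the first two are removed by a single identity, and that the third does not arise if one divides by the stepsize before taking expectations.

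\subsection{Related works}
Our tools come from two lines of research, and none of them is new by itself.

\textbf{Temporal difference learning.}
The monotonicity of the stationary TD direction is due to Tsitsiklis and Van Roy \cite{tvr}. Finite-time bounds under Markov sampling with preset stepsizes appear in \cite{bhandari,srikant,mitra}, and an AMSGrad variant of TD is studied in \cite{xiong}. These analyses compare the current iterate with one from a mixing time earlier. A classical alternative in stochastic approximation is the Poisson equation \cite{bmp}. Recent uses of it, with preset stepsizes, include \cite{lee} for TD(0) and \cite{biyikoglu} for mirror descent.

\textbf{Adaptive gradient methods.}
We use the regret calculation of Zinkevich \cite{zinkevich} with AdaGrad-type stepsizes \cite{duchi,mcmahan}. Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite[Lemma 1]{ammc} observed that constant momentum can be telescoped in a regret bound, and the momentum part of our corrector is their device. Agarwal and Duchi \cite{agarwal} showed that small regret and slowly moving iterates suffice for learning from mixing data. For AdaGrad with Markovian data, Dorfman and Levy \cite{dorfman} apply a pathwise regret bound to a multilevel gradient estimator, including for TD. Alacaoglu and Lyu \cite{lyu} treat single-sample AdaGrad and heavy ball as separate algorithms, by conditioning on the distant past.

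\subsection{Comparison with existing analysis}
The only earlier proof for AdaTD(0) that we know is the one in \cite{sun}. It keeps the random stepsize inside the expectation and introduces a delay $K_0$. It then bounds the bias at the delayed iterate (Lemma 2 there), returns to the current iterate through three error terms and a Young inequality (Lemma 3), and sets up a momentum recursion with a correction for the changing stepsize (Lemma 7). Finally it tunes $K_0$ and removes the stepsize weights.

Here these steps are replaced by Lemma \ref{le:corr}, which is the sum of two one-line identities, and one telescoping sum. There is no delay to tune, no initial window to discard, and no term to absorb into the left side. A proof assembled from \cite{ammc} and the mixing arguments of \cite{agarwal,lyu} would still need the delay and the initial window. We share two standard facts with \cite{sun}, Lemmas \ref{le:drift} and \ref{le:steps}, and prove both in a few lines.

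\subsection{Our contributions}
\textbf{c1)} We give a self-contained proof of the convergence of AdaTD(0) for all parameters and all $K\geq1$, with $\sqrt{\ln K}$ in place of $\ln^3K$.

\textbf{c2)} We deduce the inequality printed in \cite[Theorem 1]{sun} under an explicit condition, and show that it is false if no condition is imposed.

\textbf{c3)} We obtain sharper rates for the other two theorems of \cite{sun} from the same calculation.

\section{Preliminaries}
We work in the setting of \cite{sun}.

\noindent\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $\PP_R$ is the projection onto $\mathcal{B}:=\{\ttheta\in\RR^d:\|\ttheta\|\leq R\}$. For a scalar or vector function $f$ on the state space, $(\Pc f)(s):=\sum_{s'}\Pc(s'|s)f(s')$ and $\pi(f):=\sum_s\pi(s)f(s)$. For scalar functions, $\langle f,h\rangle_\pi:=\pi(fh)$, with norm $\|\cdot\|_\pi$.

\subsection{Markov Decision Process}
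A fixed policy induces a Markov chain $(s_k)_{k\geq1}$ on a finite set $\Sc$, with transition matrix $\Pc$ and an arbitrary initial law. Put $\Fc_k:=\sigma(s_1,\ldots,s_k)$. The discount factor is $0<\gamma<1$, the reward of a transition is $\Rc(s,s')$, and $\br(s):=\sum_{s'}\Pc(s'|s)\Rc(s,s')$. The value of $s$ is approximated by $\phi(s)^\top\ttheta$, and $\Phi$ is the matrix with rows $\phi(s)^\top$.

\begin{assumption}
$|\Rc(s,s')|\leq B$ for all $s,s'\in\Sc$.
\end{assumption}
\begin{assumption}
The chain has a stationary law $\pi>0$, and there are $\bar\kappa>0$ and $0\leq\rho<1$ such that $\sum_{s'}|\Pc^t(s'|s)-\pi(s')|\leq\bar\kappa\rho^t$ for all $s$ and all $t\geq0$.
\end{assumption}
\begin{assumption}
$\|\phi(s)\|\leq1$ for all $s$, and $\Phi$ has full column rank.
\end{assumption}

These assumptions are in force throughout. We set
\begin{equation}\label{eq:tau}
\omega:=\lambda_{\min}\big(\Phi^\top\mathrm{Diag}(\pi)\Phi\big)\in(0,1],\qquad
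\om:=(1-\gamma)\omega,\qquad
\tau:=\sum_{t\geq0}\max_s\sum_{s'}|\Pc^t(s'|s)-\pi(s')|\leq\frac{\bar\kappa}{1-\rho}.
\end{equation}

\section{Adaptive Temporal Difference Learning}

\subsection{TD with linear function approximation}
The stochastic semi-gradient, the expected TD error and the stationary direction are
\[
\overline{\bg}(\ttheta;s,s'):=\big(\Rc(s,s')+\gamma\phi(s')^\top\ttheta-\phi(s)^\top\ttheta\big)\phi(s),\qquad
D_\ttheta:=\br-(I-\gamma\Pc)\Phi\ttheta,\qquad
\bg(\ttheta):=\pi(D_\ttheta\phi).
\]
Both $\overline{\bg}(\ttheta;s,s')$ and $D_\ttheta(s)$ are $2$-Lipschitz in $\ttheta$, and on $\mathcal{B}$ they are bounded by $G:=2R+B$. The following fact is standard \cite{tvr,bhandari}.

\begin{lemma}\label{le:drift}
The map $\bg$ has a unique zero $\ttheta^*$. It satisfies $\|\ttheta^*\|\leq B/((1-\gamma)\sqrt\omega)$, and
\[
\langle\ttheta^*-\ttheta,\bg(\ttheta)\rangle\geq\om\|\ttheta^*-\ttheta\|^2\qquad\text{for all }\ttheta\in\RR^d.
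\]
\end{lemma}

\subsection{The adaptive scheme}
AdaTD(0) starts from a given $\ttheta^1\in\mathcal{B}$, with $\bmo^0={\bf 0}$ and $v^0=0$. For $k\geq1$ it computes $\bg^k:=\overline{\bg}(\ttheta^k;s_k,s_{k+1})$ and
\begin{equation}\label{eq:alg}
\bmo^k=\beta\bmo^{k-1}+(1-\beta)\bg^k,\qquad
v^k=v^{k-1}+\|\bg^k\|^2,\qquad
\ttheta^{k+1}=\PP_R\Big(\ttheta^k+\frac{\eta\,\bmo^k}{\sqrt{v^k+\delta}}\Big).
\end{equation}
Thus $\ttheta^k$ and $\bmo^{k-1}$ are $\Fc_k$-measurable, and $\|\bg^k\|\leq G$, $\|\bmo^k\|\leq G$, $v^k\leq kG^2$.

\subsection{Finite-time analysis of projected AdaTD(0)}
The main result is stated in terms of
\[
H:=3\tau+\frac{1}{1-\beta},\qquad L:=\ln\Big(\frac{\delta+KG^2}{\delta}\Big).
\]

\begin{theorem}\label{th:main}
Let $R\geq B/((1-\gamma)\sqrt\omega)$, $\eta>0$, $\delta>0$ and $0\leq\beta<1$. For every $K\geq1$, the iterates of AdaTD(0) satisfy
\begin{equation}\label{eq:main}
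\min_{1\leq k\leq K}\EE\|\ttheta^*-\ttheta^k\|^2\leq
\frac1K\sum_{k=1}^K\EE\|\ttheta^*-\ttheta^k\|^2\leq
\frac{1}{\om K}\Big[\frac{2R^2}{\eta}\sqrt{\delta+KG^2}+HG\big(\eta\sqrt{KL}+2R\big)\Big].
\end{equation}
\end{theorem}

With the other parameters fixed, $O(H^2\epsilon^{-2}\ln(H/\epsilon))$ iterations therefore give accuracy $\epsilon$.

For comparison, \cite[Theorem 1]{sun} assumes the larger radius $R\geq2B/(\sqrt\omega(1-\gamma)^{3/2})$ and asserts
\begin{equation}\label{eq:old}
\min_{1\leq k\leq K}\EE\|\ttheta^*-\ttheta^k\|^2\leq\frac{C_1L+C_2}{\sqrt K},
\end{equation}
where
\begin{align*}
C_1&=\frac{16(\ln K/\ln\frac1\rho)^2G}{\sqrt\delta\,\om^2}+\frac{2\eta\beta G}{(1-\beta)\om}+\frac{\eta G}{\om}+\frac{4RG^2}{\om\delta},\\
C_2&=\frac{4R^2G}{\om\eta}+\frac{4R\eta G^2}{\sqrt\delta(1-\beta)\om}+\frac{4R\bar\kappa(B+R\gamma+R)G}{\sqrt\delta\,\om}.
\end{align*}
Since $\sqrt L\leq(1+L)/2$, Theorem \ref{th:main} gives a bound of the form \eqref{eq:old} for all parameters and all $K$, with constants that do not depend on $K$ and stay bounded as $\delta\to0$. It also gives the printed constants.

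\begin{corollary}\label{co:old}
In the setting of Theorem \ref{th:main}, inequality \eqref{eq:old} holds with the above $C_1,C_2$ whenever
\begin{equation}\label{eq:cond}
KG^2\geq2\delta\qquad\text{and}\qquad\om C_1\sqrt L\geq2\eta HG.
\end{equation}
In particular, for any choice of the parameters it holds for all sufficiently large $K$. If $\delta\leq\min\{G^2/2,\,2RG/(\eta H)\}$, it holds for every $K\geq1$.
\end{corollary}

The proof in \cite{sun} also takes $K$ to be large, although the statement does not say so. Some restriction is necessary.

\begin{proposition}\label{pr:lower}
For each $0<\rho<1$ there is a two-state problem with $\bar\kappa=B=\omega=1$, $\gamma=1/2$ and $\tau=1/(1-\rho)$ with the following property. For all large $K$, AdaTD(0) with $R=6$, $\eta=1$, $\beta=0$, $\delta=K$ and $\ttheta^1=1$ satisfies
\[
\min_{1\leq k\leq K}\EE\|\ttheta^*-\ttheta^k\|^2\geq\frac{\tau}{25\sqrt K}.
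\]
\end{proposition}

In this example $G=13$ and $C_1L+C_2\to26\ln170+3744<4000$ as $K\to\infty$. So \eqref{eq:old} fails with its printed constants when $\tau\geq10^5$ and $K$ is large. On the same example, \eqref{eq:main} is $O(\tau/\sqrt K)$ and hence sharp up to an absolute factor.

\medskip
\textbf{Sketch of the proof:}
{\bf A)} The projection inequality bounds $\sum_k\langle\ttheta^*-\ttheta^k,\bmo^k\rangle$ on every sample path.
{\bf B)} In expectation, we may replace $\bmo^k$ by $\bg(\ttheta^k)$ at the cost of the increments of a corrector. These telescope, up to a multiple of the distance travelled by the iterates, which is at most $\eta\sqrt{KL}$. Lemma \ref{le:drift} then gives the result.

\medskip
When $v^k$ grows at most like $k^\nu$, \cite[Theorem 2]{sun} gives the rate $K^{-(1-\nu/2)}$ up to logarithms. The case $\nu=1$ is Theorem \ref{th:main}. For $\nu<1$ more is true, because the hypothesis forces the noise at $\ttheta^*$ to vanish.

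\begin{theorem}\label{th:fast}
In the setting of Theorem \ref{th:main}, suppose that $v^k\leq ck^\nu$ almost surely for all $k$, with constants $c>0$ and $0<\nu<1$. Then $\frac1K\sum_{k=1}^K\EE\|\ttheta^*-\ttheta^k\|^2=O(\ln K/K)$.
\end{theorem}

\section{Extension to Projected Adaptive TD($\lambda$)}

\subsection{The scheme with eligibility traces}
Let $0\leq\lambda\leq1$ and $q:=\gamma\lambda$. AdaTD($\lambda$) keeps the trace $\bz^k=q\bz^{k-1}+\phi(s_k)$, with $\bz^0={\bf 0}$, and runs \eqref{eq:alg} with
\[
\bg^k:=\big(\Rc(s_k,s_{k+1})+\gamma\phi(s_{k+1})^\top\ttheta^k-\phi(s_k)^\top\ttheta^k\big)\bz^k.
\]
The residual of the $\lambda$-averaged Bellman operator at $\Phi\ttheta$, and the stationary direction, are
\[
D^\lambda_\ttheta:=\sum_{t\geq0}(q\Pc)^tD_\ttheta=(I-q\Pc)^{-1}D_\ttheta,\qquad
\bg^\lambda(\ttheta):=\pi(D^\lambda_\ttheta\phi).
\]

\subsection{Finite-time analysis of projected AdaTD($\lambda$)}
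The trace adds one term to the corrector. This improves the rate in \cite[Theorem 3]{sun} to $O(\sqrt{\ln K/K})$.

\begin{theorem}\label{th:lambda}
The map $\bg^\lambda$ has a unique zero $\ttheta^*$. For $R,\eta,\delta,\beta$ as in Theorem \ref{th:main} and every $K\geq1$, AdaTD($\lambda$) satisfies \eqref{eq:main} with $G,\om,\tau$ replaced, also inside $H$ and $L$, by
\[
G_\lambda:=\frac{G}{1-q},\qquad\om_\lambda:=\frac{\om}{1-q},\qquad\tau_\lambda:=\tau+\frac{q}{1-q}.
\]
\end{theorem}

\section{Proofs}

\subsection{Proofs for AdaTD(0)}
Theorem \ref{th:main} uses only Lemma \ref{le:drift} and the two lemmas below. All three are proved in Section \ref{se:lemmas}.

\subsubsection{Technical Lemmas}
We abbreviate
\[
\be^k:=\ttheta^*-\ttheta^k,\qquad a_k:=\sqrt{v^k+\delta},\qquad\ell_k:=\eta\|\bmo^k\|/a_k,\qquad b:=\beta/(1-\beta).
\]
Lemma \ref{le:drift} gives $\ttheta^*\in\mathcal{B}$, so $\|\be^k\|\leq2R\leq G$. The projection is nonexpansive, so $\|\ttheta^{k+1}-\ttheta^k\|\leq\ell_k$. The corrector is
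\begin{equation}\label{eq:w}
\bw_k(\ttheta):=\bu_\ttheta(s_k)+b\,\bmo^{k-1},\qquad\text{where}\quad
\bu_\ttheta(s):=\sum_{t\geq0}\sum_{s'}\big(\Pc^t(s'|s)-\pi(s')\big)D_\ttheta(s')\phi(s').
\end{equation}

\begin{lemma}\label{le:corr}
The map $\bw_k$ is $2\tau$-Lipschitz, $\|\bw_k(\ttheta)\|\leq\tau G+b\|\bmo^{k-1}\|$ on $\mathcal{B}$, and
\begin{equation}\label{eq:key}
\bg(\ttheta^k)=\EE\big[\bmo^k+\bw_{k+1}(\ttheta^k)-\bw_k(\ttheta^k)\,\big|\,\Fc_k\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{le:steps}
On every sample path, $\sum_{k=1}^K\ell_k^2\leq\eta^2L$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{th:main}}
Since $\be^k$ is $\Fc_k$-measurable, Lemma \ref{le:drift} and \eqref{eq:key} give
\begin{equation}\label{eq:split}
\om\sum_{k=1}^K\EE\|\be^k\|^2\leq\EE\sum_{k=1}^K\langle\be^k,\bmo^k\rangle+\EE\sum_{k=1}^K\langle\be^k,\bw_{k+1}(\ttheta^k)-\bw_k(\ttheta^k)\rangle.
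\end{equation}
We bound both sums on each sample path.

{\bf A)} Nonexpansiveness gives $\|\be^{k+1}\|^2\leq\|\be^k\|^2-2\eta\langle\be^k,\bmo^k\rangle/a_k+\ell_k^2$. Multiply by $a_k/(2\eta)$ and sum:
\[
\sum_{k=1}^K\langle\be^k,\bmo^k\rangle
\leq\sum_{k=1}^K\frac{a_k}{2\eta}\big(\|\be^k\|^2-\|\be^{k+1}\|^2\big)+\frac12\sum_{k=1}^K\ell_k\|\bmo^k\|
\leq\frac{2R^2a_K}{\eta}+\frac12\sum_{k=1}^K\ell_k\|\bmo^k\|.
\]
The last step is summation by parts, using that $a_k$ is nondecreasing and $\|\be^k\|^2\leq4R^2$.

{\bf B)} Put $h_k:=\langle\be^k,\bw_k(\ttheta^k)\rangle$. The $k$th term of the second sum equals
\[
h_{k+1}-h_k+\langle\be^k-\be^{k+1},\bw_{k+1}(\ttheta^k)\rangle+\langle\be^{k+1},\bw_{k+1}(\ttheta^k)-\bw_{k+1}(\ttheta^{k+1})\rangle.
\]
By Lemma \ref{le:corr}, the two inner products add up to at most $\ell_k(\|\bw_{k+1}(\ttheta^k)\|+2\tau\|\be^{k+1}\|)$. As $\bmo^0={\bf 0}$, we also have $h_{K+1}-h_1\leq2R(2\tau+b)G\leq2RHG$.

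Substituting both bounds in \eqref{eq:split}, we obtain
\begin{equation}\label{eq:master}
\om\sum_{k=1}^K\EE\|\be^k\|^2\leq\EE\Big[\frac{2R^2a_K}{\eta}+2RHG+\sum_{k=1}^K\ell_k\Gamma_k\Big],\qquad
\Gamma_k:=\tfrac12\|\bmo^k\|+\|\bw_{k+1}(\ttheta^k)\|+2\tau\|\be^{k+1}\|.
\end{equation}
Here $a_K\leq\sqrt{\delta+KG^2}$ and $\Gamma_k\leq(\frac12+b+3\tau)G\leq HG$. Lemma \ref{le:steps} and the Cauchy--Schwarz inequality give $\sum_{k\leq K}\ell_k\leq\eta\sqrt{KL}$. This proves \eqref{eq:main}.\hfill$\square$

\subsubsection{Proof of Corollary \ref{co:old}}
If $\eta\sqrt K\leq2R$, then $C_2/\sqrt K\geq4R^2G/(2R\om)\geq4R^2$, and \eqref{eq:old} is trivial. Otherwise $2R\leq\eta\sqrt{KL}$, because $L\geq\ln3>1$. Also $\sqrt{\delta+KG^2}\leq2G\sqrt K$. By \eqref{eq:cond}, the right side of \eqref{eq:main} is then at most
\[
\frac1{\sqrt K}\Big(\frac{4R^2G}{\om\eta}+\frac{2\eta HG\sqrt L}{\om}\Big)\leq\frac{C_2+C_1L}{\sqrt K}.
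\]
Condition \eqref{eq:cond} holds for large $K$ because $\om C_1\geq\eta G$ and $L\to\infty$. It holds for every $K$ under the stated bound on $\delta$ because then $L>1$ and $\om C_1\geq4RG^2/\delta\geq2\eta HG$.\hfill$\square$

\subsubsection{Proof of Proposition \ref{pr:lower}}
Take $\Sc=\{-1,1\}$, $\Pc(s|s)=(1+\rho)/2$, $\Rc(s,s')=s$, $d=1$ and $\phi\equiv1$. Then $\theta^*=0$ and $g^k=s_k-\theta^k/2$, so the stepsize $\alpha_k:=1/a_k\leq1$ is $\Fc_k$-measurable. The update
\[
\theta^{k+1}=(1-\alpha_k/2)\theta^k+\alpha_ks_k
\]
preserves $[-2,2]$. Hence the projection is inactive and $|g^k|\leq2$. With $\varepsilon:=K^{-1/2}$, it follows for $k\leq K$ that $\varepsilon/\sqrt5\leq\alpha_k\leq\varepsilon$ and $0\leq\alpha_{k-1}-\alpha_k\leq2\varepsilon^3$.

Let $y_k:=\theta^k+\tau\alpha_{k-1}s_k$. Since $\EE[s_{k+1}|\Fc_k]=\rho s_k$ and $1+\tau\rho=\tau$,
\[
\EE[y_{k+1}|\Fc_k]=(1-\alpha_k/2)y_k+\xi_k,\qquad
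\mathrm{Var}(y_{k+1}|\Fc_k)=\tau^2(1-\rho^2)\alpha_k^2\geq\tau\varepsilon^2/5,
\]
where $\xi_k:=\tau s_k(\alpha_k-\alpha_{k-1}+\alpha_k\alpha_{k-1}/2)$ satisfies $|\xi_k|\leq2\tau\varepsilon^2$. Using $(x+\xi)^2\geq(1-\varepsilon)x^2-\xi^2/\varepsilon$, we get for large $K$
\[
\EE y_{k+1}^2\geq(1-2\varepsilon)\EE y_k^2+\tau\varepsilon^2/5-4\tau^2\varepsilon^3\geq(1-2\varepsilon)\EE y_k^2+\tau\varepsilon^2/6.
\]
As $|y_1-1|\leq\tau\varepsilon$, induction gives $\EE y_k^2\geq\tau\varepsilon/12$ for all $k\leq K$ when $K$ is large. Therefore $\EE(\theta^k)^2\geq\frac12\EE y_k^2-\tau^2\varepsilon^2\geq\tau\varepsilon/25$ for large $K$.\hfill$\square$

\subsubsection{Proof of Theorem \ref{th:fast}}
Let $S:=\sum_{k\leq K}\|\be^k\|^2$. The Lipschitz bound on $\overline{\bg}$ and Theorem \ref{th:main} give
\[
\frac1K\sum_{k=1}^K\EE\|\overline{\bg}(\ttheta^*;s_k,s_{k+1})\|^2\leq\frac{2cK^\nu+8\EE S}{K}\longrightarrow0.
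\]
The left side tends to $\sum_{s,s'}\pi(s)\Pc(s'|s)\|\overline{\bg}(\ttheta^*;s,s')\|^2$. Thus $\overline{\bg}(\ttheta^*;s,s')={\bf 0}$ whenever $\Pc(s'|s)>0$, and consequently $\bu_{\ttheta^*}={\bf 0}$. Almost surely, then, $\|\bg^k\|\leq2\|\be^k\|$ and $\|\bu_{\ttheta^k}(s)\|\leq2\tau\|\be^k\|$, so that
\[
\Gamma_k\leq(b+\tfrac12)\|\bmo^k\|+4\tau\|\be^k\|+2\tau\ell_k.
\]
Summing the convexity inequality \eqref{eq:convex} below gives $\sum_{k\leq K}\|\bmo^k\|^2\leq v^K\leq4S$. Now \eqref{eq:master}, Lemma \ref{le:steps}, and the Cauchy--Schwarz and Jensen inequalities yield
\[
\om\,\EE S\leq\frac{2R^2}{\eta}\sqrt{\delta+4\EE S}+2RHG+(2b+1+4\tau)\eta\sqrt{L\,\EE S}+2\tau\eta^2L.
\]
Hence $\EE S=O(1+L)$.\hfill$\square$

\subsection{Proofs for AdaTD($\lambda$)}
To prove Theorem \ref{th:lambda}, we check the three lemmas. Since $\|\bz^k\|\leq1/(1-q)$, the vectors $\bg^k$ and $\bmo^k$ are bounded by $G_\lambda$, and Lemma \ref{le:steps} holds with $G_\lambda$.

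In the proof of Lemma \ref{le:drift}, replace $\br$ by $(I-q\Pc)^{-1}\br$, which is bounded by $B/(1-q)$. Replace $I-\gamma\Pc$ by
\[
(I-q\Pc)^{-1}(I-\gamma\Pc)=I-(\gamma-q)\Pc(I-q\Pc)^{-1}.
\]
The subtracted operator has $\pi$-norm at most $(\gamma-q)/(1-q)$, so $1-\gamma$ becomes $(1-\gamma)/(1-q)$. The lemma thus holds for $\bg^\lambda$, with $\om_\lambda$ and the same bound on $\|\ttheta^*\|$.

For Lemma \ref{le:corr}, define $\bu^\lambda_\ttheta$ by \eqref{eq:w} with $D^\lambda_\ttheta$ in place of $D_\ttheta$, and set
\[
\bw_k(\ttheta):=\bu^\lambda_\ttheta(s_k)+b\,\bmo^{k-1}+qD^\lambda_\ttheta(s_k)\bz^{k-1}.
\]
The new term expresses the equivalence of the forward and backward views of TD($\lambda$) \cite{barto}. The function $D^\lambda_\ttheta(s)$ is bounded by $G_\lambda$ on $\mathcal{B}$ and is $2/(1-q)$-Lipschitz in $\ttheta$. So $\|\bw_k(\ttheta)\|\leq\tau_\lambda G_\lambda+b\|\bmo^{k-1}\|$ on $\mathcal{B}$, and $\bw_k$ is $2\tau_\lambda/(1-q)$-Lipschitz.

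Write $f:=D^\lambda_{\ttheta^k}$, so that $\EE[\bg^k|\Fc_k]=(f-q\Pc f)(s_k)\bz^k$. The three terms of $\bw$ contribute to $\EE[\bw_{k+1}(\ttheta^k)-\bw_k(\ttheta^k)|\Fc_k]$, respectively,
\[
\bg^\lambda(\ttheta^k)-f(s_k)\phi(s_k),\qquad
(f-q\Pc f)(s_k)\bz^k-\EE[\bmo^k|\Fc_k],\qquad
q(\Pc f)(s_k)\bz^k-qf(s_k)\bz^{k-1}.
\]
Their sum is $\bg^\lambda(\ttheta^k)-\EE[\bmo^k|\Fc_k]$, which is \eqref{eq:key} for $\bg^\lambda$. The proof of Theorem \ref{th:main} now applies, with the last term of $\Gamma_k$ replaced by $2\tau_\lambda\|\be^{k+1}\|/(1-q)\leq2\tau_\lambda G_\lambda$.\hfill$\square$

\section{Conclusions}
In adaptive TD learning, Markov sampling, momentum and eligibility traces each change the mean update by the increment of a bounded Lipschitz corrector. Their joint cost is therefore controlled by the distance the iterates travel. This gives a short proof, with better rates, of the convergence results of \cite{sun}. The argument relies on the projection, and it leaves open whether the factor $\sqrt{\ln K}$ is needed.

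\section{Proofs of Technical Lemmas}\label{se:lemmas}

\subsection{Proof of Lemma \ref{le:drift}}
We have $\bg(\ttheta)=\bg({\bf 0})-A\ttheta$ with $A:=\Phi^\top\mathrm{Diag}(\pi)(I-\gamma\Pc)\Phi$. Jensen's inequality and stationarity give $\|\Pc f\|_\pi\leq\|f\|_\pi$, so
\[
\by^\top A\by=\langle\Phi\by,(I-\gamma\Pc)\Phi\by\rangle_\pi\geq(1-\gamma)\|\Phi\by\|_\pi^2\geq\om\|\by\|^2.
\]
Thus $A$ is invertible, $\bg(\ttheta)=A(\ttheta^*-\ttheta)$ for a unique $\ttheta^*$, and the stated inequality follows. Taking $\by=\ttheta^*$ gives $(1-\gamma)\|\Phi\ttheta^*\|_\pi^2\leq\langle\Phi\ttheta^*,\br\rangle_\pi\leq B\|\Phi\ttheta^*\|_\pi$. Hence $\sqrt\omega\|\ttheta^*\|\leq B/(1-\gamma)$.\hfill$\square$

\subsection{Proof of Lemma \ref{le:corr}}
The vector $D_\ttheta(s')\phi(s')$ is $2$-Lipschitz in $\ttheta$ and bounded by $G$ on $\mathcal{B}$. By the definition of $\tau$, the series $\bu_\ttheta(s)$ converges absolutely, is $2\tau$-Lipschitz, and is bounded by $\tau G$ on $\mathcal{B}$. This gives the two bounds. Shifting the index in the series, and rearranging the momentum update, we get
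\[
\Pc\bu_\ttheta-\bu_\ttheta=\bg(\ttheta)-D_\ttheta\phi,\qquad\quad
\bmo^k+b(\bmo^k-\bmo^{k-1})=\bg^k.
\]
By the Markov property, the right side of \eqref{eq:key} is therefore $\EE[\bg^k|\Fc_k]+\bg(\ttheta^k)-D_{\ttheta^k}(s_k)\phi(s_k)=\bg(\ttheta^k)$.\hfill$\square$

\subsection{Proof of Lemma \ref{le:steps}}
By convexity,
\begin{equation}\label{eq:convex}
\|\bmo^k\|^2\leq\beta\|\bmo^{k-1}\|^2+(1-\beta)\|\bg^k\|^2.
\end{equation}
Multiply by $\eta^2/a_k^2$, and use $a_k\geq a_{k-1}$ and $\|\bg^k\|^2/a_k^2=1-a_{k-1}^2/a_k^2\leq\ln(a_k^2/a_{k-1}^2)$. This gives
\[
\ell_k^2\leq\beta\ell_{k-1}^2+(1-\beta)\eta^2\ln(a_k^2/a_{k-1}^2).
\]
Summing, with $\ell_0=0$, yields $\sum_{k\leq K}\ell_k^2\leq\eta^2\ln(a_K^2/\delta)\leq\eta^2L$.\hfill$\square$

\end{document}
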